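# On the undecidability of non-negativity for SDDEs with an application to CARMA processes with one lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note shows that no algorithm can decide whether the stationary solution of a subordinator-driven stochastic delay differential equation (SDDE) is non-negative. This holds already for CARMA processes with one lag, whose transfer functions are rational in $z$ and $e^{-z-1}$ with rational coefficients. The delay measures involved are allowed to have unbounded support, but they can be taken arbitrarily close to that of an Ornstein–Uhlenbeck process. More precisely, when the autoregressive polynomial is fixed and the moving average polynomial depends affinely on a parameter in $[0,1]^d$, the possible regions of non-negativity are exactly the effectively closed convex sets. Finally, we prove that non-negativity and existence of zeroes are undecidable for outputs of linear neutral systems with rational coefficients and the single delay $1$. CARMA processes without a lag are not covered.

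## 1 Introduction

A model for volatility or wind speed is of little use unless its paths stay above zero. Barndorff-Nielsen and Shephard [4] secured this by driving the Ornstein–Uhlenbeck equation $\mathrm dX_t=-\lambda X_t\,\mathrm dt+\mathrm dL_t$ with a subordinator $(L_t)_{t\in\mathbb R}$. Richer autocorrelations are offered by continuous-time ARMA (CARMA) processes and by solutions of SDDEs
$$
\mathrm dX_t=\int_{[0,\infty)}X_{t-s}\,\phi(\mathrm ds)\,\mathrm dt+\mathrm dL_t,\qquad t\in\mathbb R, \tag{1.1}
$$
where $\phi$ is a signed measure. In these classes non-negativity has to be checked from the parameters.

Ball [3] and Tsai and Chan [16] gave sufficient conditions for CARMA processes, and Benth and Karbach [7] treated cone-valued versions. Nielsen and Rohde [13] proved that the solution of (1.1) is non-negative if $\phi$ is non-negative on $(0,\infty)$. They also showed that this condition is not necessary. The exact criterion, which comes from Bernstein's theorem, consists of infinitely many inequalities, and they point out how hard it is to analyze [13, Remark 2.8]. One is left with the question of whether some criterion is both exact and checkable.

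In this paper we show that the answer is no. The two examples studied in [13] are CARMA processes, whose transfer functions are rational in $z$, and equations with one discrete delay, which bring in an exponential of $z$. We prove that allowing both ingredients at once makes non-negativity undecidable. Section 2 constructs small perturbations of the Ornstein–Uhlenbeck equation whose region of non-negativity is any prescribed effectively closed convex subset of $[0,1]^d$. In Section 3 we deduce that these sets are precisely the regions of non-negativity of affine families of CARMA processes with one lag. In particular, there is a one-parameter family whose critical parameter is not a computable number. Section 4 treats multivariate equations, including deterministic neutral systems with rational coefficients. All proofs are in Section 5.

The closest earlier results concern linear ordinary differential equations, which correspond to CARMA kernels. For these, non-negativity is NP-hard (Bell et al. [6]), and deciding the existence of zeroes would require new effective results in Diophantine approximation (Chonev, Ouaknine and Worrell [8]). As far as we know, decidability of both problems is open. Undecidability is known in non-linear settings, such as compositions of elementary functions [10, 15], polynomial maps [12] and rectified Hawkes processes [1]. We know of no earlier result of this kind for the sign of one solution of a linear time-invariant equation with a fixed delay.

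Two ideas are borrowed from this literature. Forcing real numbers to be almost integers by trigonometric penalties, in order to reduce from Hilbert's tenth problem, goes back to Richardson [15]; see also Laczkovich [10]. Using a dense orbit on a torus as a supply of free real variables is taken from the hardness proof in [6].

**Preliminaries.** Throughout, $(L_t)_{t\in\mathbb R}$ is a fixed two-sided subordinator with finite mean and non-zero Lévy measure. A process is called non-negative if $X_t\ge0$ almost surely for each $t$. If $g$ is bounded and integrable, then $\int_{-\infty}^tg(t-s)\,\mathrm dL_s$ is non-negative if and only if $g\ge0$ almost everywhere. Indeed, otherwise its Lévy measure charges $(-\infty,0)$; see [14] and the proof of [13, Theorem 2.5].

A hat denotes the Laplace transform of a function or measure on $[0,\infty)$. We write $\mathbb C_+=\{z:\operatorname{Re}z\ge0\}$, and $\mathbb T$ is the unit circle.

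A set is *recursively enumerable* (r.e.) if an algorithm can list its elements. A set $\mathcal K\subseteq\mathbb R^d$ is *effectively closed* if its complement is the union of an r.e. family of open boxes with rational vertices. We rely on two theorems from number theory.

* (Davis–Putnam–Robinson–Matiyasevich [11].) Every r.e. subset of $\mathbb Z^l$ is the projection of the set of integer zeroes of a polynomial with integer coefficients.
* (Baker; see [2, Theorem 3.1].) Let $\lambda_1,\dots,\lambda_r$ be multiplicatively independent algebraic numbers. There is $C>0$ such that $|\lambda_1^{h_1}\cdots\lambda_r^{h_r}-1|\ge H^{-C}$ whenever $H\ge2$ and $\mathbf h\in\mathbb Z^r$ satisfies $0<\max_j|h_j|\le H$.

## 2 SDDEs with a prescribed region of non-negativity

For a finite signed measure $\phi$ on $[0,\infty)$, put $h_\phi(z)=z-\hat\phi(z)$. We call $\phi$ *stable* if $\int t^2\,|\phi|(\mathrm dt)<\infty$ and $h_\phi$ has no zeroes in $\mathbb C_+$. The following is known.

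**Theorem 2.1** ([5]; [13, Theorems 2.1 and 2.5]). *Let $\phi$ be stable. Then (1.1) has a unique stationary solution with finite mean, namely $X_t=\int_{-\infty}^tg_\phi(t-s)\,\mathrm dL_s$, where $\hat g_\phi=1/h_\phi$. It is non-negative if and only if*
$$
(-1)^n\frac{\mathrm d^n}{\mathrm dx^n}\frac1{h_\phi(x)}\ge0\qquad\text{for all }x>0\text{ and }n\ge0. \tag{2.1}
$$

Our kernels are built from the class $\mathcal E$ of functions $G\colon[0,\infty)\to\mathbb C$ with the following two properties.

* (E1) $G(t)=\int_{[0,t]}(t-s)\,\mu(\mathrm ds)$ for a locally finite complex measure $\mu$ with $\int e^{-t/2}\,|\mu|(\mathrm dt)<\infty$.
* (E2) $Z(z,e^{-z})\,\hat G(z)=V(z,e^{-z})$ for $\operatorname{Re}z>1/2$, where $V,Z\in\mathbb Q(i)[z,w]$ and $\deg_zV<\deg_zZ=\deg Z(\,\cdot\,,0)$.

Condition (E2) says that $G$ is the impulse response of a difference-differential equation with constant coefficients and integer delays. The class $\mathcal E$ is a vector space over $\mathbb Q(i)$, and it is closed under complex conjugation.

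**Theorem 2.2.** *Let $\mathcal K\subseteq[0,1]^d$ be convex and effectively closed. There exist real-valued $G_0,\dots,G_d\in\mathcal E$ and $t_0<\infty$ such that $G_\beta=G_0+\sum_{l=1}^d\beta_lG_l$ has the following properties.*

1. *If $\beta\in\mathcal K$, then $G_\beta(t)\ge0$ for all $t\ge t_0$.*
2. *If $\beta\in[0,1]^d\setminus\mathcal K$, then $\liminf_{t\to\infty}G_\beta(t)=-\infty$.*

**Corollary 2.3.** *Let $\mathcal K$ and $G_\beta$ be as in Theorem 2.2, and let $\varepsilon>0$ be sufficiently small. For every $\beta\in[0,1]^d$ there is a stable measure $\phi_\beta$ with*
$$
g_{\phi_\beta}(t)=e^{-t}\bigl(1+\varepsilon G_\beta(t)\bigr)\qquad\text{and}\qquad\int_{[0,\infty)}e^{t/2}\,|\phi_\beta+\delta_0|(\mathrm dt)=O(\varepsilon),
$$
*the bound being uniform in $\beta$. The corresponding solution of (1.1) is non-negative if and only if $\beta\in\mathcal K$.*

*Remark 2.4.* The mechanism behind Theorem 2.2 is dispersion. A pulse that circulates in a suitable lossless loop with delay $1$ spreads out slowly. At time $n+s$, with $n$ a large integer and $s$ small, it oscillates with a phase proportional to $(ns^m)^{1/(m+1)}$, where $m$ is the order of the loop. A linear equation can therefore produce non-linear phases. We choose several orders so that the phases form a geometric progression. Geometric progressions that stay close to the integers turn out to encode arbitrary Diophantine equations.

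## 3 CARMA processes with one lag

Let $P,Q\in\mathbb R[z,w]$ with $P\ne0$. We call the pair $(P,Q)$ *admissible* if there is a stable measure $\phi$ such that
$$
P(z,e^{-z-1})=h_\phi(z)\,Q(z,e^{-z-1}),\qquad z\in\mathbb C_+. \tag{3.1}
$$
The left-hand side does not vanish identically, so $\phi$ is unique. We call the solution of (1.1) the *CARMA process with one lag* associated with $(P,Q)$. Formally it satisfies
$$
P(D,B)X_t=Q(D,B)DL_t,\qquad D=\frac{\mathrm d}{\mathrm dt},\quad BX_t=e^{-1}X_{t-1}.
$$
The discount factor $e^{-1}$ is a normalization which matters only when we require rational coefficients.

**Example 3.1.** Every causal and invertible CARMA$(p,p-1)$ process with monic polynomials arises from a pair that does not depend on $w$ [13, Example 2.3]. When it is stable, the equation $\mathrm dX_t=(-\lambda X_t+aX_{t-1})\,\mathrm dt+\mathrm dL_t$ corresponds to $P=z+\lambda-eaw$ and $Q=1$.

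By an *affine family* we mean polynomials $P,Q_0,\dots,Q_d\in\mathbb Q[z,w]$ such that $(P,Q_\beta)$ is admissible for every $\beta\in[0,1]^d$, where $Q_\beta=Q_0+\sum_l\beta_lQ_l$. Its *region of non-negativity* is the set of $\beta\in[0,1]^d$ for which the associated process is non-negative.

**Theorem 3.2.** *A subset of $[0,1]^d$ is the region of non-negativity of some affine family if and only if it is convex and effectively closed.*

**Corollary 3.3.**

1. *There is an affine family with $d=2$ for which the set of rational points in the region of non-negativity is not r.e. In particular, no algorithm decides, given an admissible pair with rational coefficients, whether the associated process is non-negative.*
2. *There is an affine family with $d=1$ whose region of non-negativity is $[\Omega,1]$ for a non-computable number $\Omega$.*

Part 1 excludes more than an exact test. Any sufficient condition that can be confirmed by a finite computation misses infinitely many non-negative members of this one family.

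*Remark 3.4.* The degrees of our polynomials are very large, and we have not tried to estimate them. The proof uses infinitely many poles of the transfer function on one vertical line. It therefore says nothing about CARMA processes without a lag, or about (1.1) when $\phi$ is a finite sum of point masses.

## 4 Multivariate extensions

For multivariate SDDEs, [13, Theorem 4.1] gives non-negativity when the delay measure is non-negative on $(0,\infty)$ and minus its mass at zero is an $M$-matrix. One signed entry in a triangular system is enough to produce all the regions above, and the delay measure itself is then affine in the parameter.

**Theorem 4.1.** *Let $\mathcal K\subseteq[0,1]^d$ be convex and effectively closed. There are signed measures $\eta_0,\dots,\eta_d$, with $\int e^{t/2}\,|\eta_l|(\mathrm dt)<\infty$ and $\hat\eta_l\in\mathbb Q(z,e^{-z-1})$, such that the following holds for $\beta\in[0,1]^d$ and $\eta_\beta=\eta_0+\sum_l\beta_l\eta_l$. The stationary solution of*
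$$
\mathrm dX^1_t=-X^1_t\,\mathrm dt+\mathrm dL_t,\qquad
\mathrm dX^2_t=\Bigl(-X^2_t+\int_{[0,\infty)}X^1_{t-s}\,\eta_\beta(\mathrm ds)\Bigr)\mathrm dt
$$
*has non-negative entries if and only if $\beta\in\mathcal K$.*

Without the requirement of stationarity, neither the constant $e^{-1}$ nor an unbounded memory is needed. Consider the neutral system
$$
\frac{\mathrm d}{\mathrm dt}\bigl(\mathbf x(t)-\mathbf C\mathbf x(t-1)\bigr)=\mathbf A\mathbf x(t)+\mathbf B\mathbf x(t-1),
$$
started at $\mathbf b$ with zero history. Precisely, $\mathbf x(t)=\mathbf 0$ for $t<0$ and
$$
\mathbf x(t)=\mathbf b+\mathbf C\mathbf x(t-1)+\int_0^t\bigl(\mathbf A\mathbf x(s)+\mathbf B\mathbf x(s-1)\bigr)\,\mathrm ds,\qquad t\ge0. \tag{4.1}
$$
The method of steps gives a unique solution, which is right-continuous and exponentially bounded.

**Theorem 4.2.** *There exist fixed rational matrices $\mathbf A,\mathbf B,\mathbf C$ and a fixed rational vector $\mathbf b$ for which each of the following questions about a rational vector $\mathbf c$ is undecidable.*

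1. *Is $\mathbf c^\top\mathbf x(t)\ge0$ for all $t\ge0$?*
2. *Is $\mathbf c^\top\mathbf x(t)\ge0$ for all sufficiently large $t$?*
3. *Is $\mathbf c^\top\mathbf x(t)=0$ for some $t\ge0$?*

For $\mathbf B=\mathbf C=\mathbf 0$, questions 1 and 3 are the continuous non-negativity and Skolem problems of [6, 8].

## 5 Proofs

Implied constants may depend on all fixed parameters, but not on $n$, $s$, $\beta$ or the variables $\sigma,x,\xi$ below. The proof of Theorem 2.2 rests on four lemmas. For an even integer $m\ge4$ and $c>0$, put
$$
\psi(u)=u^{m/2-1}\bigl(e^{icu^{-m}}-1\bigr),\qquad
\Phi_{m,c}(\sigma)=\frac1{2\pi}\int_{\mathbb R}\psi(u)e^{i\sigma u}\,\mathrm du.
$$
Since $|e^{ia}-1|\le\min\{2,|a|\}$, we have
$$
\psi(u)=O\bigl(\min\{|u|^{m/2-1},|u|^{-m/2-1}\}\bigr),\qquad\psi'(u)=O(|u|^{-m/2-2}). \tag{5.1}
$$
In particular, $\Phi_{m,c}$ is bounded and Lipschitz continuous.

**Lemma 5.1.** *Let $m\ge4$ be even, let $c>0$ be rational, and let $\lambda\in\mathbb Q(i)\cap\mathbb T$. There is $G\in\mathcal E$ such that, for all integers $n\ge1$ and all $s\in[0,1]$,*
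$$
G(n+s)=\sqrt n\,\Bigl(\lambda^n\,\Phi_{m,c}(sn^{1/m})+O\bigl(s+n^{-1/(3m)}\bigr)\Bigr).
$$

*Proof.* Write $\lambda=e^{i\theta}$, $y_k=\theta+2\pi k$ for $k\in\mathbb Z$, and $\chi(y)=\cot((y-\theta)/2)$. Outside the unit discs centered at the $y_k$, the function $\chi$ is bounded by an absolute constant.

Choose $m$ rational numbers at distance at least $3$ from every $y_k$ and at mutual distances at least $R>2$. Let $p$ be the monic polynomial with these zeroes, and set
$$
F(y)=1-\frac{c\,\chi(y)}{2p(y)}.
$$
Consider the open unit discs centered at the $y_k$ and at the zeroes of $p$. Their closures are disjoint, and outside them $|p|\ge(R/2)^{m-1}$. Fix $R$ so large that $|F-1|\le1/2$ outside the discs.

By the argument principle, $F$ has as many zeroes as poles in each disc, hence at most one. Since $F(\bar y)=\overline{F(y)}$, all zeroes of $F$ are real. The disc around $y_k$ contains exactly one zero $y_k+\delta_k$. It satisfies $2\tan(\delta_k/2)=c/p(y_k+\delta_k)$, so
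$$
\delta_k=cy_k^{-m}+O(|y_k|^{-m-1})\qquad\text{for }|y_k|\ge1. \tag{5.2}
$$

We define $G$ through its Laplace transform. With $z=iy$, let
$$
\hat G(z)=-i\,y^{m/2-1}\frac{F'(y)}{F(y)}=-ic\,y^{m/2-1}\,\frac{p\,(1+\chi^2)+2p'\chi}{2p\,(2p-c\chi)}.
$$
This function is holomorphic off the imaginary axis. It is $O((1+|z|)^{-3})$ for $|\operatorname{Re}z|\ge1/4$, and also on the lines $\operatorname{Im}z=y_k+\pi$ with $|k|$ large. By the Paley–Wiener theorem, $z^2\hat G(z)$ is the Laplace transform of a function $\mu$ with $e^{-t/4}\mu(t)\in L^2$. This defines $G$ and gives (E1).

For (E2), substitute $\chi=i(1+\lambda w)/(1-\lambda w)$ with $w=e^{-z}$, and multiply numerator and denominator by $(1-\lambda w)^2$. The denominator has degree $2m$ in $z$, also at $w=0$, and the numerator has smaller degree.

For $t\ge0$, move the line of integration in the inversion formula from $\operatorname{Re}z=1$ to $\operatorname{Re}z=-1$. The integral over the latter line vanishes, as one sees by moving it further left. The residue of $\hat G(z)e^{zt}$ at $z=iy$ is $y^{m/2-1}e^{iyt}$ when $y$ is a zero of $F$, and its negative when $y$ is a pole. The discs around the zeroes of $p$ contribute a bounded function, so
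$$
G(t)=\sum_{k\in\mathbb Z}e^{iy_kt}\Bigl((y_k+\delta_k)^{m/2-1}e^{i\delta_kt}-y_k^{m/2-1}\Bigr)+O(1). \tag{5.3}
$$

Now let $t=n+s$, $Y=n^{1/m}$ and $\rho=Y^{-1/(m+1)}$, so that $\rho Y\ge1$. Put $f(u)=\psi(u)e^{isYu}$. The terms of (5.3) with $|y_k|\le\rho Y$, together with the $O(1)$, contribute $O((\rho Y)^{m/2})=O(\sqrt n\,\rho^{m/2})$.

For the other terms we use $e^{iy_kt}=\lambda^ne^{iy_ks}$ and (5.2). The $k$th term equals
$$
\lambda^nY^{m/2-1}f(y_k/Y)+O\bigl(n|y_k|^{-m/2-2}+|y_k|^{-m/2-1}\bigr).
$$
These errors sum to $O(n(\rho Y)^{-m/2-1}+1)=O(\sqrt n\,\rho^{m/2})$.

What remains is a Riemann sum. To each point $y_k/Y$ with $|y_k|>\rho Y$, attach the interval of length $2\pi/Y$ that starts there and points away from the origin. These intervals tile $\mathbb R$ except for a subset of $[-8\rho,8\rho]$. By (5.1),
$$
\Bigl|\frac{2\pi}Y\sum_{|y_k|>\rho Y}f(y_k/Y)-\int_{\mathbb R}f\Bigr|
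\le\frac{2\pi}Y\int_{|u|>\rho}|f'|+\int_{|u|\le8\rho}|f|=O(\rho^{m/2}+s).
$$
Since $Y^{m/2}=\sqrt n$ and $\rho^{m/2}\le n^{-1/(3m)}$, the lemma follows. ∎

The factor $\pi^{-1/2}$ is the same in both parts of the next lemma. This is what will allow exact cancellations with rational coefficients.

**Lemma 5.2.** *Let $m\ge4$ be even.*

1. *If $m\equiv2\pmod4$ and $\gamma=-m(1+i)/4$, then $\gamma\,\Phi_{m,2}(\sigma)=\pi^{-1/2}+O(|\sigma|)$.*
2. *Let $c=m^{-1}(m+1)^{-m-1}$ and $M\in\mathbb N$. There is a polynomial $R$ with coefficients in $\mathbb Q(i)$ such that, with $x=\sigma^{m/(m+1)}$,*
$$
R(1/x)\,\Phi_{m,c}(\sigma)=\pi^{-1/2}x^{-1}e^{ix/m}+O(x^{-M})\qquad\text{as }\sigma\to\infty.
$$

*Proof.* In part 1 the function $\psi$ is even, and the substitution $v=u^{-m}$ gives
$$
\Phi_{m,2}(0)=\frac1{\pi m}\int_0^\infty v^{-3/2}(e^{2iv}-1)\,\mathrm dv=-\frac{2(1-i)}{m\sqrt\pi}.
$$
The claim follows by Lipschitz continuity.

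In part 2, substituting $u=v\sigma^{-1/(m+1)}/(m+1)$ gives
$$
\Phi_{m,c}(\sigma)=\frac{(m+1)^{-m/2}}{2\pi\sqrt x}\int_{\mathbb R}v^{m/2-1}\bigl(e^{ix\varphi(v)}-e^{ixv/(m+1)}\bigr)\,\mathrm dv,\qquad
\varphi(v)=\frac{v+v^{-m}/m}{m+1}.
$$
Insert a factor $e^{-\epsilon v^2}$, which can be removed by dominated convergence as $\epsilon\downarrow0$. The contribution of the second exponential is a derivative of a Gaussian evaluated at $x/(m+1)>0$, and it tends to zero with $\epsilon$.

Split the contribution of the first exponential with a smooth cutoff that equals one near $v=1$ and is supported in $(1/2,2)$. Since $m+1$ is odd, the function
$$
\frac1{\varphi'(v)}=\frac{(m+1)v^{m+1}}{v^{m+1}-1}
$$
is smooth on $\mathbb R\setminus\{1\}$. It vanishes at $0$, so integration by parts produces no boundary terms there. At infinity, the $l$th derivatives of $1/\varphi'$ and of $e^{-\epsilon v^2}$ are $O(|v|^{-l})$, uniformly in $\epsilon\le1$. Repeated integration by parts therefore shows that the part away from $v=1$ is $O(x^{-M})$, uniformly in $\epsilon$.

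At the stationary point we have $\varphi(1)=1/m$ and $\varphi''(1)=1$. The stationary phase expansion [9, Theorem 7.7.5] yields
$$
\Phi_{m,c}(\sigma)=\frac{(1+i)(m+1)^{-m/2}}{2\sqrt\pi}\,\frac{e^{ix/m}}x\sum_{l=0}^{M-1}\gamma_lx^{-l}+O(x^{-M}),\qquad\gamma_0=1.
$$
Each $\gamma_l$ is a polynomial over $\mathbb Q(i)$ in the derivatives of $\varphi$ and of $v^{m/2-1}$ at $1$, so $\gamma_l\in\mathbb Q(i)$. We obtain $R$ by inverting the power series in $1/x$ and truncating. ∎

For $\boldsymbol\lambda\in\mathbb T^r$ we write $\boldsymbol\lambda^n=(\lambda_1^n,\dots,\lambda_r^n)$. The next lemma is a standard quantitative form of Kronecker's theorem.

**Lemma 5.3.** *For each $r\in\mathbb N$ there exist $\boldsymbol\lambda\in(\mathbb Q(i)\cap\mathbb T)^r$ and an integer $N\ge2$ with the following property. For all sufficiently large real $\nu$ and all $\boldsymbol\omega\in\mathbb T^r$, some integer $n\in[\nu,\nu+\sqrt\nu]$ satisfies $\|\boldsymbol\lambda^n-\boldsymbol\omega\|\le\nu^{-1/N}$.*

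*Proof.* Let $\lambda_j=\varpi_j/\bar\varpi_j$, where the $\varpi_j$ are Gaussian primes dividing distinct primes congruent to $1$ modulo $4$. By unique factorization the $\lambda_j$ are multiplicatively independent. Let $C$ be the constant in Baker's theorem, and put
$$
H=\lfloor\nu^{1/(4r+4C)}\rfloor,\qquad K(\boldsymbol\zeta)=\prod_{j=1}^r\Bigl|\frac{1+\zeta_j}2\Bigr|^{2H},\quad\boldsymbol\zeta\in\mathbb T^r.
$$
This is a trigonometric polynomial of degree $H$ in each variable. Its coefficients are non-negative and sum to one, and its constant term is at least $(2H+1)^{-r}$.

Average $K(\lambda_1^n\bar\omega_1,\dots,\lambda_r^n\bar\omega_r)$ over the integers $n\in[\nu,\nu+\sqrt\nu]$. By Baker's bound, the non-constant terms contribute $O(H^C\nu^{-1/2})=o(H^{-r})$. Hence, for some $n$,
$$
\tfrac12(2H+1)^{-r}\le K(\lambda_1^n\bar\omega_1,\dots,\lambda_r^n\bar\omega_r)\le\exp\bigl(-H\|\boldsymbol\lambda^n-\boldsymbol\omega\|^2/4\bigr).
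$$
Any integer $N>8(r+C)$ now works. ∎

The last lemma encodes $\mathcal K$ in a geometric progression. For $x,\xi>0$ we write $x_j=x\xi^j$.

**Lemma 5.4.** *Let $\mathcal K\subseteq[0,1]^d$ be convex and effectively closed. There exist $J\in\mathbb N$, a compact interval $I\subset(0,\infty)$ with $2\pi$ in its interior, a number $\xi_0$, and a function $\Pi_\beta(x,\xi)$ with the following properties. It is a polynomial with rational coefficients in $\beta$, $x$, $1/x$, $\xi$ and $\cos x_j,\sin x_j$ $(1\le j\le J)$, it is affine in $\beta$, and:*

1. *If $\beta\in\mathcal K$, then $\Pi_\beta(x,\xi)\ge1$ for all $x\in I$ and $\xi\ge\xi_0$.*
2. *If $\beta\in[0,1]^d\setminus\mathcal K$, then $\Pi_\beta(x,\xi)\le-1$ along a sequence with $x\to2\pi$ and $\xi\to\infty$.*

*Proof.* Put $\ell_\beta(\mathbf b)=\beta_1b_1+\dots+\beta_db_d+b_{d+1}$. Let $\mathcal S$ be the set of $\mathbf b\in\mathbb Z^{d+1}$ with $\ell_\beta(\mathbf b)>4$ for all $\beta\in\mathcal K$. A vector $\mathbf b$ lies in $\mathcal S$ exactly when the compact set $\{\beta\in[0,1]^d:\ell_\beta(\mathbf b)\le4\}$ is covered by finitely many of the boxes forming the complement of $\mathcal K$. Each such inclusion is decidable, so $\mathcal S$ is r.e. Hence $\mathcal S$ is the projection onto the first $d+1$ coordinates of the integer zeroes of some $U\in\mathbb Z[b_1,\dots,b_{k-2}]$, where $k\ge d+3$.

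Let $\tilde U$ be a homogeneous integer polynomial with $\tilde U(1,\mathbf b)=U(\mathbf b)$. For $\mathbf y=(y_0,\dots,y_{k-2})$ define
$$
\Psi_\beta(\mathbf y)=\ell_\beta(y_1,\dots,y_{d+1})+16\Bigl(3+\sum_{l=1}^{d+1}(1+y_l^2)\Bigr)\Bigl(\tilde U(\mathbf y)^2+(y_0-1)^2\Bigr).
$$
Choose $I$ so short that $\rho=(2\pi/x)^{2k}$ satisfies $\rho\ge3/4$ and $\rho^{\deg\tilde U}\ge1/4$ for $x\in I$. We claim that
$$
\Psi_\beta(\rho\mathbf y)\ge3\qquad\text{for }\beta\in\mathcal K,\ x\in I,\ \mathbf y\in\mathbb Z^{k-1}. \tag{5.4}
$$
If $y_0\ne1$ or $\tilde U(\mathbf y)\neq0$, the last factor in $\Psi_\beta(\rho\mathbf y)$ is at least $1/16$, and the sum over $l$ dominates $|\ell_\beta|$. Otherwise $(y_1,\dots,y_{d+1})\in\mathcal S$, and the first term exceeds $4\rho\ge3$. This proves (5.4).

Set $J=2k$. For $\mathbf a=(a_1,\dots,a_{2k})$, let $\mathbf c_l=(a_l,\dots,a_{l+k-1})^\top$ and $H_0=\det(\mathbf c_1,\dots,\mathbf c_k)$. For $1\le l\le k-2$, let $H_l$ be the same determinant with $\mathbf c_{l+1}$ replaced by $\mathbf c_{k+1}$. The entries of
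$$
\mathbf D(\mathbf a)=H_0\cdot(H_0,H_1,\dots,H_{k-2})
$$
are forms of degree $2k$ with integer coefficients.

Let $\tau$ be the Taylor polynomial of $\arcsin$ at $0$ of order $N_1$. Put $E_j=x_j-\tau(\sin x_j)$ and $\Sigma=\sum_{j=1}^J(1-\cos x_j)$, and define
$$
\Pi_\beta(x,\xi)=\Psi_\beta\bigl(x^{-2k}\mathbf D(E_1,\dots,E_J)\bigr)+(\xi^3\Sigma^2)^{N_2}.
$$

We now choose $N_1$ and $N_2$. Let $x\in I$ and let $\xi$ be large. If $\Sigma\le1/\xi$, then $x_j=2\pi a_j+O(\xi^{-1/2})$ for integers $a_j=O(\xi^J)$, and thus $E_j=2\pi a_j+O(\xi^{-N_1/2})$. The polynomials $\Psi_\beta$ and $\mathbf D$ do not depend on $N_1$. We can therefore fix $N_1$ so large that
$$
\Psi_\beta\bigl(x^{-2k}\mathbf D(E_1,\dots,E_J)\bigr)=\Psi_\beta\bigl(\rho\,\mathbf D(\mathbf a)\bigr)+O(1/\xi)\qquad\text{when }\Sigma\le1/\xi. \tag{5.5}
$$
Then fix $N_2\ge1$ such that the first term of $\Pi_\beta$ is always $O(\xi^{N_2-1})$. If $\Sigma>1/\xi$, the second term exceeds $\xi^{N_2}$. Together with (5.4) and (5.5), this proves part 1.

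For part 2, let $\beta\notin\mathcal K$. Separating $\beta$ strictly from $\mathcal K$ by a rational affine function and scaling, we find $\mathbf b\in\mathbb Z^{k-2}$ with $U(\mathbf b)=0$ and $\ell_\beta(b_1,\dots,b_{d+1})\le-2$. We store $\mathbf b$ in a Pisot number. For a large integer $q$ let
$$
f(z)=z^k-qz^{k-1}-b_{k-2}z^{k-2}-\dots-b_1z-1,\qquad
a_j=\frac1{2\pi i}\oint\frac{z^{j+k-1}}{f(z)}\,\mathrm dz\quad(j\ge1-k),
$$
where the contour encloses all zeroes of $f$. Then $a_{1-k}=\dots=a_{-1}=0$ and $a_0=1$. Moreover, with $\mathbf c_l$ defined as above for all $l\ge1-k$,
$$
\mathbf c_{l+k}=\mathbf c_l+b_1\mathbf c_{l+1}+\dots+b_{k-2}\mathbf c_{l+k-2}+q\,\mathbf c_{l+k-1}.
$$
So the $a_j$ are integers, and $|\det(\mathbf c_l,\dots,\mathbf c_{l+k-1})|$ does not depend on $l$. For $l=1-k$ the matrix is anti-triangular with ones on the antidiagonal, whence $H_0=\pm1$. The recurrence also gives $H_l=b_lH_0$. Thus $\mathbf D(a_1,\dots,a_{2k})=(1,\mathbf b)$ for every $q$.

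On $\mathbb T$ we have $|f|\ge q-O(1)$. By Rouché's theorem, $f$ has $k-1$ zeroes in the unit disc. The remaining zero $\xi$ is real, $\xi=q+O(1)$, and $f'(\xi)\sim\xi^{k-1}$. Shrinking the contour to $\mathbb T$ gives
$$
a_j=\frac{\xi^{j+k-1}}{f'(\xi)}+O(1/\xi).
$$
Take $x=2\pi\xi^{k-1}/f'(\xi)$ and let $q\to\infty$. Then $x\to2\pi$, $\rho\to1$ and $x_j=2\pi a_j+O(1/\xi)$, so $\Sigma=O(\xi^{-2})$. By (5.5), $\Pi_\beta(x,\xi)\to\Psi_\beta(1,\mathbf b)\le-2$. ∎

*Proof of Theorem 2.2.* Lemmas 5.1 and 5.2 supply each oscillation only linearly, whereas $\Pi_\beta$ contains products. We therefore form the products in the coordinates of $\boldsymbol\lambda^n$, and add penalties that tie these coordinates to $x$, $\xi$ and the phases.

*Step 1: parameters.* Take $J$, $I$ and $\Pi_\beta$ from Lemma 5.4, and let $\kappa$ bound the degrees of $\Pi_\beta$ in $x$ and in $\xi$. There is a polynomial $S_\beta(v,u,\boldsymbol\zeta)$ with rational coefficients in $\beta,v,u,\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j$, affine in $\beta$, such that
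$$
S_\beta\bigl(1/x,1/\xi,(e^{ix_j})_{j=1}^J\bigr)=(x\xi)^{-\kappa}\,\Pi_\beta(x,\xi). \tag{5.6}
$$
Set $M=J+2\kappa+2$, and take $\boldsymbol\lambda$ and $N$ from Lemma 5.3 with $r=J+2$.

Next choose an odd integer $\alpha\ge18M$ so large that $\Lambda=\prod_{j=0}^J(\alpha+2j)$ satisfies $\Lambda-\alpha\ge16NM$. Define
$$
m_j=\frac{\Lambda}{\alpha+2j}-1\quad(0\le j\le J),\qquad m_*=2m_0+2.
$$
These integers are even and at least $4$, and $m_*\equiv2\pmod4$.

For $n,s>0$, define $x,\xi>0$ by
$$
s=x\xi^{-\alpha/2},\qquad n=x\xi^{(\Lambda-\alpha)/2}. \tag{5.7}
$$
Then $x_j=s(n/s)^{(\alpha+2j)/\Lambda}$, that is,
$$
x_j^{m_j+1}=ns^{m_j},\qquad0\le j\le J. \tag{5.8}
$$
If $x\in I$ and $n\to\infty$, then $\xi\to\infty$, and both $s$ and $n^{-1/m_0}$ are of exact order $\xi^{-\alpha/2}$. Since $2m_0\le m_*\le3m_0$, the choice of $\alpha$ gives
$$
sn^{1/m_*}+n^{-1/(3m_*)}=O(\xi^{-M})\qquad\text{and}\qquad\xi^M=O\bigl(n^{1/(8N)}\bigr). \tag{5.9}
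$$

For $\boldsymbol\omega\in\mathbb T^r$ put $u=\operatorname{Re}\omega_{J+1}$ and $v=v_0+v_1\operatorname{Re}\omega_{J+2}$. Here $v_0>v_1>0$ are rational numbers such that the range of $1/v$ is a neighborhood of $2\pi$ contained in the interior of $I$. At time $n+s$, with $n$ an integer and $s\in[0,1]$, we always take $\boldsymbol\omega=\boldsymbol\lambda^n$.

*Step 2: a piecewise polynomial penalty.* Let
$$
\Theta=\bigl(ns^{m_0}v^{m_0+1}-1\bigr)^2+\bigl(ns^{m_1}(vu)^{m_1+1}-1\bigr)^2
$$
and
$$
W(n+s)=(1-s)\,n\,\Theta^N+2^N(n+1)\,s^{m_0}.
$$
The right-hand side equals $2^Nn$ at $s=0$ and $2^N(n+1)$ at $s=1$. So $W$ is well defined, continuous and non-negative, with $W(0)=0$.

The function $W$ is a $\mathbb Q(i)$-linear combination of terms $n^a\lambda^ns^l$ with $\lambda\in\mathbb Q(i)\cap\mathbb T$. Its second derivative is thus a measure of polynomial growth, which gives (E1). The Laplace transform of such a term is
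$$
\sum_{n\ge0}n^a(\lambda e^{-z})^n\cdot\int_0^1s^le^{-zs}\,\mathrm ds,
$$
which has the form (E2) with $Z=z^{l+1}(1-\lambda w)^{a+1}$. Hence $W\in\mathcal E$. By (5.8), for $s>0$,
$$
\Theta=\bigl((xv)^{m_0+1}-1\bigr)^2+\bigl((xv\,\xi u)^{m_1+1}-1\bigr)^2. \tag{5.10}
$$

*Step 3: the oscillating part.* Let $T$ be a trigonometric polynomial on $\mathbb T^r$ with coefficients in $\mathbb Q(i)$. Applying Lemma 5.1 to each monomial gives $\Gamma_{m,c}[T]\in\mathcal E$, linear in $T$, with
$$
\Gamma_{m,c}[T](n+s)=\sqrt n\,\Bigl(T(\boldsymbol\lambda^n)\,\Phi_{m,c}(sn^{1/m})+O\bigl(s+n^{-1/(3m)}\bigr)\Bigr).
$$
We extend this linearly to complex coefficients. Let $\gamma$ be the constant of Lemma 5.2(1) for $m_*$, and let $c_j$ and $R_j$ be given by Lemma 5.2(2) for $m_j$ and $M$. Put
$$
T_j=-2\,\bar\omega_j\,u^{J-j}R_j(vu^j),\qquad
T_*=\gamma\,vu^J\Bigl(2J+u^{\kappa+1}S_\beta\bigl(v,u,(\omega_j^{m_j})_{j=1}^J\bigr)\Bigr),
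$$
and define
$$
G_\beta=W+\operatorname{Re}\Bigl(\Gamma_{m_*,2}[T_*]+\sum_{j=1}^J\Gamma_{m_j,c_j}[T_j]\Bigr).
$$
This function is affine in $\beta$, with real-valued coefficients in $\mathcal E$. For all $n\ge1$ and $s\in[0,1]$ we have $(G_\beta-W)(n+s)=O(\sqrt n)$.

Suppose now that $n$ is large and
$$
x\in I,\qquad xv=1+O\bigl(n^{-1/(8N)}\bigr),\qquad\xi u=1+O\bigl(n^{-1/(8N)}\bigr). \tag{5.11}
$$
By (5.9), replacing $(v,u)$ with $(1/x,1/\xi)$ changes $T_j$ and $T_*$ by $O(\xi^{-M})$. The error terms from Lemmas 5.1 and 5.2 are also $O(\xi^{-M})$. Using (5.8), we get
$$
T_j\,\Phi_{m_j,c_j}(sn^{1/m_j})=-2\pi^{-1/2}x^{-1}\xi^{-J}\,\bar\omega_je^{ix_j/m_j}+O(\xi^{-M}).
$$
Define $\Delta\ge0$ by
$$
\Delta^2=\sum_{j=1}^J\bigl|\omega_j-e^{ix_j/m_j}\bigr|^2=2J-2\sum_{j=1}^J\operatorname{Re}\bigl(\bar\omega_je^{ix_j/m_j}\bigr).
$$
Adding the terms, we find that under (5.11)
$$
(G_\beta-W)(n+s)=\sqrt{\frac n\pi}\left(\frac{\Delta^2+\xi^{-\kappa-1}S_\beta\bigl(1/x,1/\xi,(\omega_j^{m_j})_j\bigr)}{x\,\xi^J}+O(\xi^{-M})\right). \tag{5.12}
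$$

*Step 4: the case $\beta\in\mathcal K$.* Let $n$ be large. If $s\ge1/2$ or $\Theta^N\ge n^{-1/4}$, then $W(n+s)$ is at least a positive constant times $n^{3/4}$, and so $G_\beta(n+s)>0$.

Otherwise $\Theta<n^{-1/(4N)}$, which forces $s>0$. The exponents $m_0+1$ and $m_1+1$ in (5.10) are odd, so the two estimates in (5.11) hold. By the choice of the range of $v$, we then also have $x\in I$.

By (5.6), Lemma 5.4(1) and the Lipschitz continuity of $S_\beta$ on compact sets, there is a constant $C$ with
$$
S_\beta\bigl(1/x,1/\xi,(\omega_j^{m_j})_j\bigr)\ge(x\xi)^{-\kappa}-C\Delta.
$$
Since $\Delta^2-C\xi^{-\kappa-1}\Delta\ge-C^2\xi^{-2\kappa-2}/4$ and $W\ge0$, equation (5.12) gives
$$
G_\beta(n+s)\ge\sqrt{n/\pi}\,\bigl(x^{-\kappa-1}\xi^{1-M}-O(\xi^{-M})\bigr).
$$
This is positive for large $n$. All constants are uniform in $\beta$, so part 1 follows.

*Step 5: the case $\beta\notin\mathcal K$.* Let $(x^\circ,\xi^\circ)$ run through the sequence of Lemma 5.4(2), and put
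$$
s=x^\circ(\xi^\circ)^{-\alpha/2},\qquad\nu=x^\circ(\xi^\circ)^{(\Lambda-\alpha)/2}.
$$
Far enough along the sequence, $s\in(0,1)$ and there is a point of $\mathbb T^r$ at which $\omega_j=e^{ix_j^\circ/m_j}$ for $j\le J$, $u=1/\xi^\circ$ and $v=1/x^\circ$. By Lemma 5.3, choose an integer $n\in[\nu,\nu+\sqrt\nu]$ with $\boldsymbol\lambda^n$ within $\nu^{-1/N}$ of this point.

Let $(x,\xi)$ correspond to $(n,s)$ through (5.7). Both $x/x^\circ$ and $\xi/\xi^\circ$ equal $1+O(n^{-1/2})$. Hence $x\in I$ eventually, and (5.9) gives
$$
xv-1=O(n^{-1/N}),\qquad\xi u-1=O(\xi n^{-1/N})=O(n^{-1/(2N)}),\qquad x_j-x_j^\circ=O(\xi^Jn^{-1/2})=O(\xi^{-M}).
$$
So (5.11) holds, and $n\Theta^N=O(1)$ by (5.10). Also $ns^{m_0}=x^{m_0+1}=O(1)$, and therefore $W(n+s)=O(1)$.

Furthermore $\Delta=O(\xi^{-M})$, and by (5.6)
$$
S_\beta\bigl(1/x,1/\xi,(\omega_j^{m_j})_j\bigr)\le-(x^\circ\xi^\circ)^{-\kappa}+O(\xi^{-M}).
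$$
Now (5.12) shows that $G_\beta(n+s)\le-c\sqrt n\,\xi^{1-M}+O(1)$ for some $c>0$. By (5.9) this tends to $-\infty$, which proves part 2. ∎

*Proof of Corollary 2.3.* Let $\mu_\beta$ be the real measure representing $G_\beta$ in (E1), and put $\tilde\mu(\mathrm dt)=e^{-t}\mu_\beta(\mathrm dt)$. We work in the convolution algebra of signed measures with norm $\|\mu\|=\int e^{t/2}\,|\mu|(\mathrm dt)$. There $\|\tilde\mu\|$ is bounded uniformly in $\beta$, and $\varsigma(\mathrm dt)=e^{-t}\,\mathrm dt$ has norm $2$. For small $\varepsilon$ we may thus define
$$
\phi_\beta=-\delta_0+\varepsilon\tilde\mu*\sum_{l=0}^\infty(-\varepsilon\,\varsigma*\tilde\mu)^{*l},
$$
and $\|\phi_\beta+\delta_0\|=O(\varepsilon)$. For $z\in\mathbb C_+$,
$$
h_{\phi_\beta}(z)=\frac{z+1}{1+\varepsilon\hat\mu_\beta(z+1)/(z+1)}\ne0,\qquad\text{so}\qquad
\frac1{h_{\phi_\beta}(z)}=\frac1{z+1}+\varepsilon\hat G_\beta(z+1).
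$$
Hence $\phi_\beta$ is stable and has the stated kernel.

Decrease $\varepsilon$ so that $\varepsilon|G_\beta|\le1/2$ on $[0,t_0]$ for all $\beta$. The continuous function $1+\varepsilon G_\beta$ is then at least $1/2$ everywhere if $\beta\in\mathcal K$, and it is unbounded below otherwise. ∎

*Proof of Theorem 3.2.* Let $\mathcal K$ be convex and effectively closed, and take $\varepsilon$ rational in Corollary 2.3. Multiplying the denominators of $G_0,\dots,G_d$ in (E2) and their conjugates, we obtain a common denominator $Z\in\mathbb Q[z,w]$. Since the $G_l$ are real, the numerators $V_l$ can be taken in $\mathbb Q[z,w]$ too. The Laplace transform of $1+\varepsilon G_\beta$ is then $(\tilde Q_\beta/\tilde P)(z,e^{-z})$, where
$$
\tilde P=zZ,\qquad\tilde Q_\beta=Z+\varepsilon z\Bigl(V_0+\sum_{l=1}^d\beta_lV_l\Bigr). \tag{5.13}
$$
The polynomials $P(z,w)=\tilde P(z+1,w)$ and $Q_\beta(z,w)=\tilde Q_\beta(z+1,w)$ satisfy (3.1) with $\phi=\phi_\beta$. They form an affine family with region of non-negativity $\mathcal K$.

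Conversely, let an affine family be given. The rational $x>0$ with $P(x,e^{-x-1})\ne0$ form a dense r.e. subset of $(0,\infty)$. By Theorem 2.1 and continuity, a point $\beta\in[0,1]^d$ lies in the region of non-negativity exactly when
$$
(-1)^n\frac{\mathrm d^n}{\mathrm dx^n}\frac{Q_\beta(x,e^{-x-1})}{P(x,e^{-x-1})}\ge0
$$
for all such $x$ and all $n\ge0$. Each left-hand side is affine in $\beta$, so the region is convex.

The coefficients of these affine functions can be computed to any precision. We can therefore list all rational boxes for which one of the functions is negative at every vertex. Together with the boxes disjoint from $[0,1]^d$, they have the complement of the region as their union. ∎

*Proof of Corollary 3.3.* Let $\mathcal H$ be an r.e. set of positive integers whose complement is not r.e., for instance the halting set. The set
$$
\mathcal K=\bigl\{\beta\in[0,1]^2:\ \beta_2-2\beta_1/j+j^{-2}\ge(j+1)^{-4}\text{ for all }j\in\mathcal H\bigr\} \tag{5.14}
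$$
is convex and effectively closed. At $\beta=(1/l,1/l^2)$ the left-hand side is $(1/l-1/j)^2$. This vanishes for $j=l$ and is at least $(j+1)^{-4}$ otherwise. So $(1/l,1/l^2)\in\mathcal K$ if and only if $l\notin\mathcal H$, and part 1 follows from Theorem 3.2.

For part 2, apply Theorem 3.2 to $[\Omega,1]$ with $\Omega=\sum_{j\in\mathcal H}4^{-j}$. This interval is effectively closed, and an algorithm approximating $\Omega$ to any precision would decide $\mathcal H$. ∎

*Proof of Theorem 4.1.* Let $G_\beta$, $t_0$ and $\mu_\beta$ be as above. By (E1) there is an integer $C$ such that $|G_\beta(t)|\le C\min\{t,1\}$ on $[0,t_0]$ for all $\beta$. Put
$$
\eta_\beta(\mathrm dt)=e^{-t}(\mu_\beta+C\delta_0-C\delta_1)(\mathrm dt).
$$
The characteristic matrix of the system is triangular with determinant $(z+1)^2$, which has no zeroes in $\mathbb C_+$. By [5] (see [13, Section 4]) there is a unique stationary solution with finite mean, and it is a moving average whose kernel has the inverse matrix as its transform.

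The kernel of $X^1$ is $e^{-t}$. The kernel of $X^2$ has transform $\hat\eta_\beta(z)/(z+1)^2$, so it equals $e^{-t}(G_\beta(t)+C\min\{t,1\})$. By Theorem 2.2, this is non-negative if and only if $\beta\in\mathcal K$. ∎

*Proof of Theorem 4.2.* Take $\mathcal K$ from (5.14) and the corresponding polynomials (5.13). Write $\tilde P=\sum_{j\le p}\sum_{l\le q}P_{jl}z^jw^l$, where $p=\deg_z\tilde P$ and $q$ also bounds the degree of $\tilde Q_\beta$ in $w$. By (E2) we have $\deg_z\tilde Q_\beta<p$, and we may normalize so that $P_{p0}=1$.

The rational functions $f_{jl}=z^jw^l/\tilde P$, for $0\le j<p$ and $0\le l\le q$, satisfy
$$
zf_{j0}=f_{j+1,0}\quad(j<p-1),\qquad z(f_{jl}-wf_{j,l-1})=0\quad(l\ge1),
$$
$$
z\Bigl(f_{p-1,0}+w\sum_{l=1}^qP_{pl}f_{p-1,l-1}\Bigr)=1-\sum_{j<p}\sum_{l\le q}P_{jl}f_{jl}.
$$
This is a system $\bigl(z(\mathbf I-w\mathbf C)-\mathbf A-w\mathbf B\bigr)\mathbf f=\mathbf b$ with rational $\mathbf A,\mathbf B,\mathbf C,\mathbf b$. For $w=e^{-z}$ and large real $z$ its matrix is invertible, and the Laplace transform of the solution of (4.1) solves the same system. So $\hat{\mathbf x}(z)=\mathbf f(z,e^{-z})$.

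Let $\mathbf c_\beta$ be the coefficient vector of $\tilde Q_\beta$. Uniqueness of Laplace transforms and right-continuity give
$$
\mathbf c_\beta^\top\mathbf x(t)=1+\varepsilon G_\beta(t),\qquad t\ge0.
$$
Now let $\beta=(1/l,1/l^2)$, so that $\mathbf c_\beta$ is rational and computable from $l$. If $l\notin\mathcal H$, the function above is at least $1/2$ everywhere. If $l\in\mathcal H$, it is continuous, starts at $1$ and has lower limit $-\infty$ as $t\to\infty$. An algorithm for any of the three questions would therefore decide $\mathcal H$. ∎
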